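# A Short Proof and a Correction of a Sufficient Condition on Bipartite Consensus of Weakly Connected Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipartite consensus on a matrix-weighted network is well understood when the definite edges span the network. For networks whose definite parts are joined only by semidefinite paths, Wang, Shao, Tan and Li proposed four sufficient conditions and argued by rank computations on block matrices. This note replaces those computations with telescoping sums. The shorter argument also reveals that their theorem is false as printed: a seven-agent network meets all of its hypotheses and does not reach bipartite consensus. We correct the fourth condition and prove the corrected theorem without node independence of the paths or uniqueness of the balancing set. Under the other original hypotheses the corrected condition is also necessary, so the proof covers every network for which the printed theorem is true.

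**Index Terms.** Bipartite consensus, matrix-weighted networks, weak connectivity.

## 1. Introduction

Agreement through local interaction is a basic problem for networks of agents [1]. When the agents have vector states, weighting each link by a matrix lets the protocol couple different coordinates [2], [3]. A singular weight leaves some directions unconstrained, so connectivity alone no longer decides the outcome.

If some links are antagonistic, the natural objective is bipartite consensus, in which two camps settle at opposite values [4]. For matrix weights, Pan et al. [5] treated networks with a spanning tree of definite edges, and Su et al. [6] gave a criterion on the Laplacian null space. Wang et al. [7] introduced the nontrivial balancing set. They showed that having exactly one such set is necessary in general, and sufficient when a definite spanning tree exists.

Networks without such a tree are called weakly connected. Wang, Shao, Tan and Li [8] divide them into *continents*, which are spanned by definite edges, and semidefinite paths between continents. Their main result [8, Theorem 3.8] asserts that a unique nontrivial balancing set and four conditions on the paths imply bipartite consensus. An earlier version appears in [9]. We know of no other proof and no earlier correction.

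**That theorem cannot be proved verbatim, because Example 4.1 below refutes it.** We give a short proof of its conclusion with the fourth condition corrected (Theorem 3.5). Given the other hypotheses of [8], the corrected condition is necessary (Claim A.1), so no true instance is lost. We also give a one-term amendment of the printed condition, and cases in which no amendment is needed (Corollary 3.6).

The ingredients have precedents. The change of signs is the gauge transformation of [4], and the edge equations appear in [3], [7]. Summing these equations along parallel paths goes back to [3]; see also [10, Lemma 3]. Our Lemma 3.2 is essentially [8, Lemma 3.6]. The principle behind Lemma 3.3, that independent null spaces force agreement, appears for unsigned cycles in [11] and ends the rank computation in [8]. Everything we use is proved here.

Section 2 sets up the model. Section 3 states the original conditions and the corrected theorem. Section 4 contains the counterexample and a comparison with [8], and Section 5 concludes. The Appendix proves the theorem and its converse.

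## 2. Preliminaries and Problem Formulation

### A. Notations

For a nonzero symmetric matrix $Q$, put $\operatorname{sgn}(Q)=1$ if $Q\succeq0$ and $\operatorname{sgn}(Q)=-1$ if $Q\preceq0$, and let $|Q|=\operatorname{sgn}(Q)Q$.

Subspaces $X_1,\dots,X_k$ of $\mathbb R^d$ are *independent* if $v_1+\dots+v_k=0$ with $v_r\in X_r$ forces every $v_r=0$. Equivalently, their bases taken together are linearly independent. An empty intersection of subspaces is $\mathbb R^d$, and an empty sum is $\{0\}$. The orthogonal projection onto $X$ is $\Pi_X$.

### B. Graph Theory

**(Graph)** As in [8], $\mathcal G$ is a connected simple undirected graph, here on the nodes $1,\dots,n$. Each edge $e=(i,j)$ carries a nonzero symmetric weight $A_{ij}=A_{ji}\in\mathbb R^{d\times d}$ with $A_{ij}\succeq0$ or $A_{ij}\preceq0$. Write $N_e=\operatorname{null}(A_{ij})$. The edge is *definite* if $N_e=\{0\}$, and *semidefinite* otherwise.

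**(Path)** A path $\mathcal P$ has distinct nodes and is identified with its set of edges. Its sign is the product of the signs of its weights, and $\operatorname{null}(\mathcal P)=\sum_{e\in\mathcal P}N_e$.

**Definition 2.1 (Nontrivial Balancing Set [7]).** Encode a bipartition of the nodes by signs $\sigma_i=\pm1$, up to a common factor $-1$. Its *balancing set* consists of the edges with $\operatorname{sgn}(A_{ij})=-\sigma_i\sigma_j$. This is a *nontrivial balancing set* (NBS) if the null spaces of its edges have nonzero intersection. An NBS is *unique* if no other bipartition has one.

**Assumption 1.** The network has an NBS.

Throughout, we fix an NBS $F$ with signs $\sigma$, and put
$$W=\bigcap_{f\in F}N_f\neq\{0\}.$$
In particular, $F$ contains no definite edge. Let $\varepsilon_e=-1$ for $e\in F$ and $\varepsilon_e=1$ otherwise, so that $\operatorname{sgn}(A_{ij})=\varepsilon_e\sigma_i\sigma_j$ for $e=(i,j)$.

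### C. Problem Statement

The states $x_i\in\mathbb R^d$ follow the protocol
$$\dot x_i=-\sum_{j\text{ adjacent to }i}|A_{ij}|\bigl(x_i-\operatorname{sgn}(A_{ij})x_j\bigr),\tag{1}$$
or $\dot x=-Lx$ with the symmetric Laplacian $L$.

**Definition 2.2 (Bipartite Consensus).** The network achieves *bipartite consensus* from $x(0)$ if there are signs $s_i=\pm1$ and a vector $v\neq0$ such that $x_i(t)\to s_iv$ for all $i$.

We seek conditions under which this happens for almost all $x(0)$.

### D. Network Properties

The following standard reduction (cf. [6], [7]) turns the problem into linear algebra.

**Lemma 2.3.** *Put $y_i=\sigma_ix_i$. Then $Lx=0$ if and only if*
$$y_j-\varepsilon_ey_i\in N_e\qquad\text{for every edge }e=(i,j).\tag{2}$$
*If every solution of (2) is constant, meaning $y_1=\dots=y_n$, then bipartite consensus is achieved for almost all initial values, with*
$$\lim_{t\to\infty}x_i(t)=\sigma_i\,\Pi_W\Bigl(\frac1n\sum_j\sigma_jx_j(0)\Bigr).\tag{3}$$
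*Otherwise it is achieved only from a set of measure zero.*

*Proof.* We have
$$x^TLx=\sum_{e=(i,j)}(y_j-\varepsilon_ey_i)^T|A_{ij}|(y_j-\varepsilon_ey_i).$$
Hence $L\succeq0$, its null space is given by (2), and $x(t)\to\Pi_{\operatorname{null}(L)}x(0)$.

A constant $y\equiv c$ solves (2) exactly when $c\in W$. If there are no other solutions, the projection is (3), which vanishes only on a proper subspace of initial values.

Suppose instead that there is a nonconstant solution. For each sign pattern $s$, the initial values with a limit of the form $(s_iv)_i$, $v\in\mathbb R^d$, form a subspace. If $s=\pm\sigma$, this subspace omits the equilibrium given by the nonconstant solution. For any other $s$, it omits the equilibrium $(\sigma_iw)_i$ with $0\neq w\in W$. A finite union of proper subspaces has measure zero. ∎

From now on, a *solution* means a solution of (2). Summing (2) along a path $\mathcal R$ from $i$ to $j$ gives
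$$y_j-y_i\in\operatorname{null}(\mathcal R)\qquad\text{if }\mathcal R\cap F=\emptyset.\tag{4}$$

## 3. Main Results

We show that a solution is constant, first on each continent, then across continents, and finally on the paths between them.

### A. Continents

**Definition 3.1 (Continent [8]).** Take a connected component, with at least two nodes, of the graph of definite edges. The subgraph of $\mathcal G$ induced by its nodes is a *continent*.

For the continents $\mathcal K_1,\dots,\mathcal K_\lambda$, put
$$U_l=\bigcap_{f\in F\cap\mathcal K_l}N_f\supseteq W.$$
This is the space written $\operatorname{span}(\mathcal B_{\mathcal K_l})$ in [8]. Indeed, an NBS of $\mathcal K_l$ avoids the definite edges, which determines its bipartition, so it equals $F\cap\mathcal K_l$.

On a definite edge, (2) reads $y_i=y_j$. A solution therefore has a single value $c_l$ on $\mathcal K_l$. On an edge $f\in F\cap\mathcal K_l$, (2) then reads $2c_l\in N_f$. Thus
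$$y\equiv c_l\ \text{ on }\mathcal K_l,\qquad c_l\in U_l.\tag{5}$$

### B. Continents Connected with Semidefinite Paths

A *connecting path* joins two different continents and has no interior node on any continent. All its edges are semidefinite. We call it *clean* if it has no edge in $F$. The decomposition of the network on which [8] is based is the following (see Remark 3.7).

**Assumption 2.** Every node lies on a continent or on a connecting path.

Let $\mathcal K_l,\mathcal K_m$ be joined by at least one connecting path, and choose nodes $\tau_l\in\mathcal K_l$ and $\tau_m\in\mathcal K_m$. Extend each connecting path between them, by definite edges, to a path from $\tau_l$ to $\tau_m$. The sign of the extension sorts these connecting paths into two *classes*. For every such pair of continents, [8] requires:

- **(C1)** Exactly one of the two classes $\mathcal C$ satisfies
$$(U_l+U_m)\cap\bigcap_{\mathcal P\in\mathcal C}\operatorname{null}(\mathcal P)=\{0\}.\tag{6}$$
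- **(C2)** Distinct connecting paths between $\mathcal K_l$ and $\mathcal K_m$ share no interior node.
- **(C3)** On each such path $\mathcal P$, the spaces $N_e$, $e\in\mathcal P$, are independent.
- **(C4)** On each such path $\mathcal P$ that meets $F$, the spaces $N_e$, $e\in\mathcal P\setminus F$, together with $U_l\cap U_m$, are independent.

Theorem 3.8 of [8] asserts that a unique NBS and (C1)–(C4) give bipartite consensus for almost all initial values.

Under (C3), *a connecting path has at most one edge in $F$*, since the null spaces of two such edges would both contain $W$.

**Lemma 3.2.** *Under (C1) and (C3), each solution takes one common value $c\in\bigcap_lU_l$ on all continents.*

*Proof.* Let $\mathcal K_l,\mathcal K_m$ be joined by a connecting path. The extension of such a path $\mathcal P$ has sign $\sigma_{\tau_l}\sigma_{\tau_m}\prod_{e\in\mathcal P}\varepsilon_e$. So one class consists of the clean paths, and the other of the paths that meet $F$.

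For the latter class, the left side of (6) contains $W$. Hence (6) holds for the clean class. By (4) and (5), $c_m-c_l$ lies in its left side, so $c_l=c_m$. Since $\mathcal G$ is connected, any two continents are linked by a chain of such pairs. ∎

**Lemma 3.3.** *Assume (C3). Let a solution $y$ equal $c$ at both ends of a connecting path $\mathcal P$, and suppose $c\in N_f$ whenever $f\in\mathcal P\cap F$. Then $y\equiv c$ on $\mathcal P$.*

*Proof.* Number the nodes of $\mathcal P$ as $0,\dots,\rho$ and its edges as $1,\dots,\rho$. Put $u_k=\varepsilon_1\cdots\varepsilon_k\,(y_k-c)$, so that $u_0=u_\rho=0$. By (2) and the hypothesis on $c$,
$$u_k-u_{k-1}=\pm\bigl[(y_k-\varepsilon_ky_{k-1})-(1-\varepsilon_k)c\bigr]\in N_k.$$
These differences sum to zero, so each vanishes by (C3). Hence every $u_k=0$. ∎

The fourth condition therefore only has to force $c\in N_f$. To state it sharply, we record what the network already imposes on $c$.

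**Definition 3.4 (Core).** Assume (C3). A node is *anchored* if it lies on a continent or on a clean connecting path. If a connecting path contains an edge $f\in F$, its *core* is its shortest subpath that contains $f$ and has anchored endpoints. Put
$$Z=\bigcap_lU_l\ \cap\bigcap_{\text{cores }\mathcal Q}\operatorname{null}(\mathcal Q).$$

When no two connecting paths share an interior node, the cores are just the connecting paths that meet $F$.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold, together with (C1), (C3) and*

- **(C4\*)** *$Z\subseteq N_f$ for every $f\in F$ that lies on a connecting path.*

*Then protocol (1) achieves bipartite consensus for almost all initial values, and the limit is (3).*

The proof is in the Appendix. It uses neither (C2) nor uniqueness of the NBS. When (C2) also holds, (C4\*) is necessary by Claim A.1. Thus every network that satisfies both the hypotheses and the conclusion of [8, Theorem 3.8] satisfies the hypotheses of Theorem 3.5.

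A version that can be checked path by path is obtained by adding one term to (C4). For a connecting path $\mathcal P$ between $\mathcal K_l$ and $\mathcal K_m$ with an edge $f\in F$, let $M_{\mathcal P}=\sum_{e\in\mathcal P\setminus\{f\}}N_e$.

**Corollary 3.6.** *In Theorem 3.5, (C4\*) may be replaced by*

- **(C4′)** *$M_{\mathcal P}\cap\bigl((U_l\cap U_m)+N_f\bigr)=\{0\}$ for every such path.*

*The printed condition (C4) suffices if, on each such path, one of $N_f$ and $U_l\cap U_m$ contains the other. This holds if these spaces $N_f$ are one-dimensional, and in particular if $d\le2$.*

*Proof.* Let $c\in Z$. Since $\mathcal P$ contains its core, $c=p+q$ with $p\in N_f$ and $q\in M_{\mathcal P}$. Then $q=c-p\in(U_l\cap U_m)+N_f$, so (C4′) gives $q=0$. This proves (C4\*).

Next, (C3) gives $M_{\mathcal P}\cap N_f=\{0\}$, and (C4) gives $M_{\mathcal P}\cap U_l\cap U_m=\{0\}$. If the two spaces are nested, one of these equalities is (C4′). If $\dim N_f=1$, then $N_f=W\subseteq U_l\cap U_m$. Finally, $\{0\}\neq N_f\neq\mathbb R^d$ forces $\dim N_f=1$ when $d\le 2$. ∎

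**Remark 3.7.** Assumption 2 is implicit in [8], whose proof considers only these two kinds of node. It cannot simply be omitted: (C1)–(C4) say nothing about a leaf attached by a semidefinite edge $e$, and the equilibrium state of that leaf can be shifted by any vector in $N_e$.

We follow [8, Example 4.1] in not counting a node without definite edges as a continent. If all such nodes are counted, our proofs are unchanged and every connecting path is a single edge. Conditions (C2)–(C4) and (C4′) then hold automatically, so Corollary 3.6 proves the printed statement under that degenerate reading.

## 4. Numerical Examples

The examples are checked exactly. Let $d=3$, with standard basis $b_1,b_2,b_3$.

**Example 4.1 (Counterexample to [8, Theorem 3.8]).** Let $\mathcal G_1$ have seven nodes and the following edges.

| Edges | Weight | Null space |
|---|---|---|
| $(1,2),(2,3),(4,5)$ | $I$ | $\{0\}$ |
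| $(5,6)$ | $-I$ | $\{0\}$ |
| $(1,3)$ | $-b_3b_3^T$ | $\operatorname{span}\{b_1,b_2\}$ |
| $(4,6)$ | $b_3b_3^T$ | $\operatorname{span}\{b_1,b_2\}$ |
| $(2,5),(1,7)$ | $\operatorname{diag}\{1,1,0\}$ | $\operatorname{span}\{b_3\}$ |
| $(7,4)$ | $-(b_2-b_3)(b_2-b_3)^T$ | $\operatorname{span}\{b_1,b_2+b_3\}$ |

The continents are the triangles on $\{1,2,3\}$ and $\{4,5,6\}$. The connecting paths are $\mathcal P_1=\{(2,5)\}$ and $\mathcal P_2=\{(1,7),(7,4)\}$, so Assumption 2 holds.

*Unique NBS.* Separating node 6 from the others gives $F=\{(1,3),(4,6),(7,4)\}$, with $W=\operatorname{span}\{b_1\}$. Both triangles have negative sign, so any NBS contains an edge of each, necessarily $(1,3)$ and $(4,6)$. It then cannot contain $(2,5)$ or $(1,7)$, whose null space meets $\operatorname{span}\{b_1,b_2\}$ trivially. These two edges and the four definite edges form a spanning tree, which determines the bipartition.

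*Condition (C1).* Here $U_1=U_2=\operatorname{span}\{b_1,b_2\}$, and the two paths lie in different classes. The space $U_1+U_2$ meets $\operatorname{null}(\mathcal P_1)=\operatorname{span}\{b_3\}$ trivially and $\operatorname{null}(\mathcal P_2)=\mathbb R^3$ nontrivially.

*Condition (C2).* The path $\mathcal P_1$ has no interior node.

*Condition (C3).* The vectors $b_3,\ b_1,\ b_2+b_3$ are linearly independent.

*Condition (C4).* The vectors $b_3,\ b_1,\ b_2$ are linearly independent.

Nevertheless,
$$y_1=\dots=y_6=b_2,\qquad y_7=b_2+2b_3$$
solves (2). The only nonzero expressions to check are
$$y_1+y_3=y_4+y_6=2b_2,\qquad y_7-y_1=2b_3,\qquad y_7+y_4=2(b_2+b_3),$$
and each lies in the null space of its edge. By Lemma 2.3, bipartite consensus fails for almost all initial values. By Corollary 3.6, no counterexample has smaller $d$.

**Example 4.2.** Add to $\mathcal G_1$ the edge $(3,6)$ with weight $\operatorname{diag}\{0,1,1\}$. This edge belongs to $F$ and is its own core. The NBS is still unique and (C1)–(C4) still hold, while (C4′) fails on $\mathcal P_2$. Now $Z=\operatorname{span}\{b_1\}=W$, so Theorem 3.5 gives bipartite consensus. Thus (C4′) alone would miss some true instances of the printed theorem, which is why we use (C4\*).

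**Remark 4.3.** We compare the two arguments. For the continents, [8] invokes the criterion of [6] and the spanning-tree theorem of [7], where (5) suffices. For the paths, it column-reduces a block matrix, applies a rank formula with a Moore–Penrose inverse, analyzes a second block matrix for paths that meet $F$, and stacks the resulting systems. Here Lemma 3.3 and identity (7) below do all of that work.

The gap in [8] is in Case 2 of its Appendix, where (C3) and (C4) are said to exclude further null vectors. They make $M_{\mathcal P}$ independent of $N_f$ and of $U_l\cap U_m$ separately, but allow a relation involving all three spaces. In Example 4.1 that relation is $b_3-(b_2+b_3)+b_2=0$.

## 5. Concluding Remarks

After a change of signs, the clean paths force all continents to share one value. Independence of the null spaces spreads that value along every connecting path, provided the value is annihilated by the weight of the path's balancing edge. The fourth condition of [8] does not ensure this. Condition (C4\*) does, and under the other hypotheses of [8] it is exactly what is required.

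## Appendix

*Proof of Theorem 3.5.* Let $y$ be a solution. By Lemma 3.2, it has one value $c\in\bigcap_lU_l$ on the continents. By Lemma 3.3 applied to the clean paths, it equals $c$ at every anchored node.

Let $\mathcal Q$ be a core, with its edge $f=(i,j)\in F$. Each of $i,j$ is joined to an endpoint of $\mathcal Q$ by a possibly empty subpath that avoids $F$. So (4) puts $y_i-c$ and $y_j-c$ in $\operatorname{null}(\mathcal Q)$. Also $y_i+y_j\in N_f$ by (2). Therefore
$$2c=(y_i+y_j)-(y_i-c)-(y_j-c)\in\operatorname{null}(\mathcal Q).\tag{7}$$

Hence $c\in Z$. By (C4\*), Lemma 3.3 now applies to every connecting path. So $y$ is constant by Assumption 2, and Lemma 2.3 completes the proof. ∎

The following converse is not used above. It shows that the correction loses nothing.

**Claim A.1.** *Let Assumptions 1 and 2 and (C1)–(C3) hold. If (C4\*) fails, then bipartite consensus is achieved only from a set of initial values of measure zero.*

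*Proof.* We first show that

1. every unanchored node has degree two;
2. every edge lies in a continent or on a connecting path.

Let $v$ be a node outside the continents, $\mathcal P$ a connecting path through $v$, and $(v,u)$ an edge not in $\mathcal P$. An edge between two continents is itself a connecting path. So both statements follow once we show that $v$ is anchored and that $(v,u)$ lies on a connecting path.

Some path starts with $(v,u)$ and ends on a continent. Indeed, if $u$ is not on a continent, it is interior to a connecting path, and one of the two halves of that path at $u$ avoids $v$. Stop at the first node $z\neq v$ that lies on $\mathcal P$ or on a continent, and call the resulting path $\mathcal R$.

If $z$ is on $\mathcal P$, substitute $\mathcal R$ for the part of $\mathcal P$ between $v$ and $z$. If $z$ is off $\mathcal P$ but on one of the two continents joined by $\mathcal P$, substitute $\mathcal R$ for the half of $\mathcal P$ leading from $v$ to that continent. Either substitution gives a second connecting path through $v$ between the same continents, contrary to (C2).

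So $z$ lies on a third continent. Then $\mathcal R$ and the two halves of $\mathcal P$ are three legs at $v$, any two of which form a connecting path. In particular, $(v,u)$ lies on one. A connecting path has at most one edge in $F$, so at most one leg meets $F$. Two legs therefore form a clean path through $v$. This proves statements 1 and 2.

The interior nodes of a core are unanchored. By statement 1, a core is recovered from any of its interior nodes by walking in both directions to the first anchored nodes. Hence an interior node of one core lies on no other core.

Since (C4\*) fails, there is $c\in Z\setminus W$. Set $y=c$ at every node that is not interior to a core. On a core $\mathcal Q$ with edge $f=(i,j)\in F$, write $2c=\sum_{e\in\mathcal Q}p_e$ with $p_e\in N_e$. For each node $k$ of $\mathcal Q$, set
$$y_k=c-\sum_{e\in\mathcal Q_k}p_e,$$
where $\mathcal Q_k$ is the subpath from $k$ to the endpoint of $\mathcal Q$ on the same side of $f$. The endpoints keep the value $c$. Across an edge $e\neq f$ of $\mathcal Q$ the difference is $\pm p_e$, and $y_i+y_j=p_f$. So (2) holds on every core.

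By statement 1, an edge $e$ on no core has the value $c$ at both ends. If $e\notin F$, then (2) holds trivially. If $e\in F$, then $e$ is on no connecting path, so by statement 2 it lies in some $\mathcal K_l$, and $2c\in U_l\subseteq N_e$.

Thus $y$ is a solution. It takes the value $c\notin W$, whereas constant solutions take their value in $W$. So it is nonconstant, and Lemma 2.3 applies. ∎

## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automatic Control*, vol. 49, no. 9, pp. 1520–1533, 2004.

[2] S. E. Tuna, "Synchronization under matrix-weighted Laplacian," *Automatica*, vol. 73, pp. 76–81, 2016.

[3] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, pp. 415–419, 2018.

[4] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Automatic Control*, vol. 58, no. 4, pp. 935–946, 2013.

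[5] L. Pan, H. Shao, M. Mesbahi, Y. Xi, and D. Li, "Bipartite consensus on matrix-valued weighted networks," *IEEE Trans. Circuits and Systems II*, vol. 66, no. 8, pp. 1441–1445, 2019.

[6] H. Su, J. Chen, Y. Yang, and Z. Rong, "The bipartite consensus for multi-agent systems with matrix-weight-based signed network," *IEEE Trans. Circuits and Systems II*, 2019.

[7] C. Wang, L. Pan, H. Shao, D. Li, and Y. Xi, "Characterizing bipartite consensus on signed matrix-weighted networks via balancing set," *Automatica*, vol. 141, 110237, 2022.

[8] C. Wang, H. Shao, Y. Tan, and D. Li, "Sufficient condition on bipartite consensus of weakly connected matrix-weighted networks," arXiv:2410.21278, 2024.

[9] C. Wang, H. Shao, Y. Tan, and D. Li, "Sufficient conditions on bipartite consensus of weakly connected matrix-weighted networks," arXiv:2307.00824.

[10] M. H. Trinh and H.-S. Ahn, "Warshall algorithm for matrix-weighted graphs," arXiv:2510.18260, 2025.

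[11] J. Zhu, Y. Lin, J. Liu, and A. S. Morse, "Reaching a consensus with limited information," arXiv:2204.00199, 2022.
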